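# A short proof of asymptotic normality for the kernel ψ-regression estimator with functional ergodic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the central limit theorem of Benziadi, Gheriballah and Laksaci for the kernel ψ-regression estimator. One expansion of the unnormalized score yields the existence, bias and limit law of the estimator together. The printed theorem is false when read literally. We prove it, with its bias corrected, under the hypotheses that its original proof uses, and we show by examples that these amendments are unavoidable.

**Keywords:** Robust regression, kernel estimator, functional data, ergodic process, monotone score.

## 1 Introduction

Robust kernel regression on a functional covariate was introduced by Azzedine et al. (2008). Its asymptotic normality was obtained by Attouch et al. (2009, 2010) for independent and for mixing observations. Laïb and Louani (2010) replaced mixing by ergodicity in classical regression, by centering each summand at its conditional mean given the past. For the robust estimator with ergodic data, Gheriballah et al. (2013) obtained rates of convergence, and Benziadi, Gheriballah and Laksaci (2016), cited below as [BGL], gave the limit law. Attouch et al. (2019) considered an unknown scale parameter.

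The proof in [BGL] splits a ratio of kernel sums into a bias, a main term and a remainder. It uses five lemmas, one of them taken from Laïb and Louani (2010), and applies the martingale central limit theorem at a point that moves with $n$. The same type of decomposition appears in Chaouch et al. (2016) and Krebs (2018). We know of no shorter published proof.

Our aim is to remove most of these steps, by means of three observations.

1. The denominator does not affect the roots. Discarding it removes the ratio decomposition, the denominator lemma and the remainder lemma.
2. An increment of a monotone score has constant sign, so its $L^1$ norm is the absolute value of its mean. The bias computation already bounds that mean, and Hölder's inequality then makes the increment of the martingale part negligible. The central limit theorem is thus needed only at the true parameter.
3. A single change of sign of the score both produces a root and locates all roots. No separate consistency argument is needed.

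The tools are classical. Inverting a monotone score goes back to Huber (1964). Passing from a pointwise expansion to an expansion of the estimator is the convexity method described by Hjort and Pollard (1993), used here in one dimension. The kernel constants are computed by the integration by parts of Ferraty et al. (2007). The only limit theorem quoted in the proof is the textbook martingale central limit theorem, which [BGL] also uses.

Sections 2 and 3 present the model and the hypotheses. The entire proof consists of Section 4 and the Appendix. Section 5 contains special cases and the counterexamples, and Section 6 gives an application.

## 2 The ψ-regression model and its estimator

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary ergodic process in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and a Borel score $\psi=\psi_x$, and put
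$$\Psi(v,t)=\mathbb E[\psi(Y_1,t)\mid X_1=v],\qquad \lambda_2(v,t)=\mathbb E[\psi^2(Y_1,t)\mid X_1=v].$$
The parameter $\theta=\theta_x$ is the unique zero of $\Psi(x,\cdot)$. Given a kernel $K$ and bandwidths $h=h_n\to0$, write
$$D_i=d(x,X_i),\qquad K_i=K(D_i/h)\mathbb 1_{\{D_i<h\}},\qquad \xi_i(t)=K_i\,\psi(Y_i,t).$$
The estimator $\widehat\theta_x$ is any measurable choice of a zero of
$$\widehat\Psi(x,t)=\sum_{i=1}^n\xi_i(t)\Big/\sum_{i=1}^nK_i .$$
It is defined arbitrarily when there is no zero.

## 3 Notation, hypotheses and comments

Let $\mathfrak F_i$ be generated by the first $i$ observations, and $\mathfrak G_i$ by $\mathfrak F_i$ and $X_{i+1}$. Write $\mathbb E_{i-1}=\mathbb E[\,\cdot\mid\mathfrak F_{i-1}]$ and
$$\phi(r)=\mathbb P(D_1<r),\qquad \phi_i(r)=\mathbb P(D_i<r\mid\mathfrak F_{i-1}),$$
$$\Phi(s,t)=\mathbb E[\Psi(X_1,t)-\Psi(x,t)\mid D_1=s].$$
We take $\phi_i$ from a regular conditional law of $D_i$. Sums run over $1\le i\le n$, $C$ is a generic constant, and $I$ is a compact interval with $\theta$ in its interior. The hypotheses of [BGL] are the following.

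**(H1)** (i) $\phi(r)>0$ and $\phi_i(r)>0$ for $r>0$. (ii) $\sum\phi_i(r)/(n\phi(r))\to1$ in probability for $r>0$, and $n\phi(h)\to\infty$.

**(H2)** (i) $\Psi(x,\cdot)$ is $C^1$ on $I$. (ii) For $t\in I$, $\Psi(\cdot,t)$ and $\lambda_2(\cdot,t)$ are continuous at $x$. (iii) The derivative $\Phi'(0,t)$ of $\Phi(\cdot,t)$ at $0$ exists and is continuous in $t\in I$.

**(H3)** For $t\in I$ and $j\ge2$, $\mathbb E[\psi^j(Y_i,t)\mid\mathfrak G_{i-1}]=\mathbb E[\psi^j(Y_i,t)\mid X_i]\le C$ a.s. We allow $C$ to depend on $j$ and $t$.

**(H4)** $\psi$ is continuous and monotone in its second argument.

**(H5)** On $(0,1)$, $K$ is positive and differentiable, with $K'<0$.

**(H6)** $\phi(sr)/\phi(r)\to\tau(s)$ as $r\to0$ for $s\in[0,1]$. Moreover $\beta_1\ne0$ and $\beta_2>0$, where
$$\beta_j=f_j(1)-\int_0^1f_j'(s)\tau(s)\,ds,\qquad f_0(s)=sK(s),\quad f_1=K,\quad f_2=K^2 .$$

As in the Appendix of [BGL], the kernel is bounded and the $\beta_j$ include the boundary terms $f_j(1)$. We extend $K$ continuously to $[0,1]$. Being bounded, monotone and everywhere differentiable on $(0,1)$, it is absolutely continuous. Note also that $\beta_1>0$.

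**Comments on the hypotheses.** The proof in [BGL] uses (H1)–(H3) in the following forms, and so do we.

**(H1′)** The convergence in (H1)(ii) holds along $r=sh_n$, for each $s\in(0,1]$.

**(H2′)** The derivative in (H2)(iii) is uniform in $t$: for small $s\ge0$, $\sup_{t\in I}|\Phi(s,t)-s\Phi'(0,t)|\le s\,\omega(s)$, where $\omega(s)\to0$ as $s\to0$.

**(H3′)** The past does not alter the first moment: for $t\in I$,
$$\mathbb E_{i-1}\xi_i(t)=\mathbb E_{i-1}\big[K_i\{\Psi(x,t)+\Phi(D_i,t)\}\big].$$

Condition (H1′) is used to prove [BGL, (6)]. Condition (H2′) is used in the last line of [BGL, (9)], where the second argument depends on $n$. Condition (H3′) is the identity used in [BGL, (8)] and the first three lines of [BGL, (9)]; compare Krebs (2018, (A4)(i)). For independent data, (H1′) and (H3′) are automatic. Section 5.2 shows that the theorem fails if any one of the three is omitted.

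## 4 Results

Put $\Gamma=\partial_t\Psi(x,\theta)$, $\lambda=\lambda_2(x,\theta)$, $\gamma=\Phi'(0,\theta)$, and
$$b=-\frac{\beta_0\gamma}{\beta_1\Gamma},\qquad \sigma^2=\frac{\beta_2\lambda}{\beta_1^2\Gamma^2}.$$

**Theorem 1.** *Assume (H1)–(H6), with (H1′)–(H3′), and let $\lambda\Gamma\neq0$. With probability tending to one, $\widehat\Psi(x,\cdot)$ has a zero, which is unique if $\psi$ is strictly monotone. For every choice of zero,*
$$\Big(\frac{n\phi(h)}{\sigma^2}\Big)^{1/2}\big(\widehat\theta_x-\theta_x-B_n(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad B_n(x)=bh+o_P(h).$$
*If $nh^2\phi(h)$ is bounded, one may take $B_n(x)=bh$.*

**Corollary 1.** *If in addition $nh^2\phi(h)\to0$, then*
$$\big(n\phi(h)/\sigma^2\big)^{1/2}(\widehat\theta_x-\theta_x)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

As in [BGL], the score may be unbounded and nondifferentiable, and the theorem puts no further restriction on the bandwidth. The conclusion differs from the printed one in three respects, each forced by an example in Section 5.2.

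- The printed bias lacks the factor $-1/\Gamma$, which equals $1$ for $\psi(y,t)=y-t$.
- The bias remainder is $o(h)$ in probability, as in the proof of [BGL, Lemma 3].
- Uniqueness uses strict monotonicity, as does the proof of [BGL, Lemma 5].

**Proof of Theorem 1 and Corollary 1.** Put $N=n\phi(h)$ and $\delta=h+N^{-1/2}$, so that $\delta\to0$. Split the score into its predictable and martingale parts:
$$S(t)=\frac1N\sum\xi_i(t)=A(t)+M(t),\qquad A(t)=\frac1N\sum\mathbb E_{i-1}\xi_i(t).$$
The following lemmas hold under the hypotheses of the theorem and are proved in the Appendix.

**Lemma 1.** *For $j=0,1,2$, $\;N^{-1}\sum\mathbb E_{i-1}[f_j(D_i/h)\mathbb 1_{\{D_i<h\}}]\to\beta_j$ in probability.*

**Lemma 2.** *For every bounded deterministic sequence $u=u_n$,*
$$S(\theta+u\delta)=\beta_1\Gamma u\delta+\beta_0\gamma h+M(\theta)+o_P(\delta).$$

**Lemma 3.** $\sqrt N\,M(\theta)\xrightarrow{\mathcal D}\mathcal N(0,\beta_2\lambda)$.

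Define
$$F_n(u)=\frac{S(\theta+u\delta)}{\beta_1\Gamma\delta},\qquad T_n=\frac1\delta\Big(bh-\frac{M(\theta)}{\beta_1\Gamma}\Big).$$
By (H4), $F_n$ is continuous and nondecreasing, since the sign of $\Gamma$ gives the direction of monotonicity of $\psi$. Lemma 2 says that $F_n(u)=u-T_n+o_P(1)$ for each $u$, and Lemma 3 gives $T_n=O_P(1)$.

Fix $\varepsilon>0$ and an integer $m\ge1$. With probability tending to one, $|F_n(u)-u+T_n|<\varepsilon$ at all the points $u=k\varepsilon$, $|k|\le m+2$. If also $|T_n|\le m\varepsilon$, one of these points lies in $[T_n-2\varepsilon,T_n-\varepsilon]$ and another in $[T_n+\varepsilon,T_n+2\varepsilon]$. The function $F_n$ is negative at the first and positive at the second. So it has a zero, and all its zeros lie within $2\varepsilon$ of $T_n$. On this event some $K_i$ is positive. Hence $\widehat\Psi(x,\cdot)$ and $S$ have the same zeros, and there is only one if $\psi$ is strictly monotone.

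Letting $n\to\infty$ and then $m\to\infty$ proves existence and, since $\varepsilon$ is arbitrary,
$$\widehat\theta_x-\theta=bh-\frac{M(\theta)}{\beta_1\Gamma}+\rho_n\,(h+N^{-1/2}),\qquad\rho_n=o_P(1).\tag{1}$$
With $B_n(x)=(b+\rho_n)h$, this reads
$$\sqrt N\big(\widehat\theta_x-\theta-B_n(x)\big)=-\frac{\sqrt N M(\theta)}{\beta_1\Gamma}+\rho_n ,$$
and Lemma 3 gives the limit law. If $Nh^2$ is bounded, then $\sqrt N h\rho_n=o_P(1)$, so $B_n(x)$ may be replaced by $bh$. If $Nh^2\to0$, it may be replaced by $0$. ∎

## 5 Some special cases

Nothing in this section is used to prove Theorem 1.

### 5.1 Classical regression and independent data

For $\psi(y,t)=y-t$ we have $\Gamma=-1$ and $\lambda=\operatorname{Var}(Y_1\mid X_1=x)$. This gives the constants of [BGL, Corollary 2].

When $Nh^2\to\infty$, expansion (1) says only that $(\widehat\theta_x-\theta)/h\to b$ in probability. Example 2(b) shows that the normal limit of Theorem 1 may then fail for every deterministic centering. For independent data, a condition that is automatic in classical regression restores it.

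**Corollary 2.** *In Theorem 1, suppose that the observations are independent and that $\Phi(s,t)-\Phi(s,t')=o(|t-t'|)$ as $(s,t,t')\to(0,\theta,\theta)$. Then $B_n(x)=bh+o(h)$ can be chosen deterministic.*

**Proof.** Now $A$ is deterministic and continuous on $I$. By (4) below it has a zero $t_n=\theta+bh+\rho_n'\delta$ with $\rho'_n\to0$. The extra condition, (H2)(i) and Lemma 1 give $\sqrt N A(t_n+uN^{-1/2})\to\beta_1\Gamma u$. By (5),
$$\sqrt N\,S(t_n+uN^{-1/2})=\beta_1\Gamma u+\sqrt N M(\theta)+o_P(1).$$
The sign argument of Section 4 yields $\sqrt N(\widehat\theta_x-t_n)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$. Take $B_n(x)=(b+\rho_n')h$. ∎

### 5.2 Cases where the literal statement fails

Take $\mathcal F\subset\mathbb R$, $x=0$ and $K(s)=2-s$. Let $U_i$ be uniform on $(0,1)$ and let $e_i$ be symmetric signs, all independent. Each example satisfies (H1)–(H6), with $\theta=0$. For fixed $r$, the convergence in (H1)(ii) follows from the ergodic theorem, because the variables $\mathbb 1_{\{D_i<r\}}-\phi_i(r)$ are bounded martingale differences.

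**Example 1 (the bias).** Let $X_i=U_i$, $Y_i=U_i+e_i$, $\psi(y,t)=c(y-t)$ with $c\ne0$, and $h=n^{-1/3}$. Then $Nh^2=1$. Neither $\widehat\theta_x$ nor $\sigma$ depends on $c$. The printed bias $h\gamma\beta_0/\beta_1$ equals $ch\beta_0/\beta_1$, so it can be correct for only one value of $c$.

**Example 2 ((H2′) and the remainder).** Let $g$ be $C^1$ with compact support, $g(0)=0$, $g'(0)=1/2$ and $|g'|\le1/2$. For $\alpha>0$ put $q(s,t)=s^\alpha g(t/s^\alpha)$ if $s>0$, and $q(s,t)=0$ otherwise. Take
$$X_i=U_i,\qquad Y_i=e_i(1+U_i),\qquad\psi(y,t)=t-\operatorname{sgn}y+q(|y|-1,t).$$
The score is strictly increasing and $\Phi=q$. For fixed $t$, $q(s,t)=0$ for all small $s$. Thus $\gamma=0$ and $\Gamma=\lambda=1$.

Suppose that $\sqrt Nh^\alpha\to\infty$, and let $t=uN^{-1/2}$ with $u\ne0$. Bounded convergence gives $\int_0^1K(s)|q(sh,t)/t-1/2|\,ds\to0$, so
$$\sqrt N S(t)=-N^{-1/2}\sum K_ie_i+\tfrac32\beta_1u+o_P(1).$$
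By monotonicity, $\sqrt N\,\widehat\theta_x\xrightarrow{\mathcal D}\mathcal N(0,4\sigma^2/9)$.

(a) For $\alpha=1/2$ and $h=n^{-2/5}$, we have $Nh^2\to0$. Only (H2′) is violated, and the conclusion of Corollary 1 fails.

(b) For $\alpha=2$ and $h=n^{-1/6}$, all of (H1′)–(H3′) hold. No deterministic centering gives the limit $\mathcal N(0,\sigma^2)$.

**Example 3 ((H1′) and (H3′)).** Let $\psi(y,t)=y-t$, $h=n^{-2/5}$, $n_k=k!$ and $r_k=n_k^{-2/5}$. For $k\ge1$, let $V^{(k)}$ be a stationary Markov chain on $\{-1,1\}$ that changes sign with probability $1/(4n_k^2)$ at each step. Take these chains independent of each other and of $(U_i,e_i)_i$. Set $W_i=V_i^{(k)}$ when $r_{k+1}\le U_i<r_k$. The process $(U_i,W_i,e_i)$ is stationary and ergodic, being a factor of a product of mixing systems.

Let $n=n_k\to\infty$. With probability tending to one, $V^{(k)}$ is constant up to time $n$. The expected number of $i\le n$ with $U_i<r_{k+1}$ is $o(nh)$. Thus all but $o_P(nh)$ of the indices with $U_i<h$ carry the same sign $V_1^{(k)}$. The exceptional indices contribute $o_P(nh)$ to $\sum K_i$ and $o_P(\sqrt{nh})$ to $\sum K_ie_i$.

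(a) Let $Y_i=e_i$, with $X_i=U_i$ if $W_i=1$ and $X_i=2U_i$ otherwise. Then (H2′) and (H3′) hold, and $N=3nh/4$. Conditioning on $V_1^{(k)}$ shows that, along $n_k$, the law of $\sqrt N\,\widehat\theta_x/\sigma$ tends to the equal mixture of $\mathcal N(0,3/4)$ and $\mathcal N(0,3/2)$.

(b) Let $X_i=W_iU_i$ and $Y_i=W_i\sqrt{U_i}+e_i$. Then $\phi_i=\phi$ and $\Phi=0$, so (H1′) and (H2′) hold. Along $n_k$, $|\widehat\theta_x|/\sqrt h\to\beta_1^{-1}\int_0^1\sqrt s\,K(s)\,ds>0$ in probability. Since $Nh\to\infty$, the sequence $\sqrt N\,\widehat\theta_x$ is not tight.

In both cases $Nh^2\to0$ and the conclusion of Corollary 1 fails.

**Example 4 (uniqueness).** Let $X_i=0$, and let the $Y_i$ be independent and uniform on $(-1/2,1/2)$. Put $\psi(y,t)=\max(-1,\min(1,(t-y)/|y|^3))$, with $\psi(0,\cdot)=0$. For small $t\neq0$,
$$\partial_t\Psi(0,t)=\int_{-1/2}^{1/2}|y|^{-3}\mathbb 1_{\{|t-y|<|y|^3\}}\,dy .$$
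This is continuous and tends to $2$ as $t\to0$, so (H2)(i) holds with $\Gamma=2$.

For even $n$, let $\mu$ and $G$ be the midpoint and length of the gap between the two central order statistics. Then $\mu=O_P(n^{-1/2})$ and $1/G=O_P(n)$. If $|\mu-Y_i|\le|Y_i|^3$ for some $i$, then $|Y_i|\le4|\mu|/3$, and hence $G\le C|\mu|^3$. This has probability tending to zero. Otherwise half the scores equal $1$ and half equal $-1$ near $\mu$, so $S$ vanishes on an interval.

## 6 An application

The usual inversion of a score test gives a confidence set that needs no estimate of $\Gamma$ and no derivative of $\psi$. Under the hypotheses of Corollary 1, Lemmas 2 and 3 give $\sqrt NS(\theta)\xrightarrow{\mathcal D}\mathcal N(0,\beta_2\lambda)$. By (2) below, $N^{-1}\sum\xi_i^2(\theta)$ differs from the first term on the right of (6) by a centered variable of variance at most $C/N$. It therefore tends to $\beta_2\lambda$ in probability. Hence, with $z_{1-\zeta/2}$ the standard normal quantile, the set
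$$\Big\{t:\ \Big|\sum\xi_i(t)\Big|\le z_{1-\zeta/2}\Big(\sum\xi_i^2(t)\Big)^{1/2}\Big\}$$
contains $\theta_x$ with probability tending to $1-\zeta$.

## 7 Appendix

By monotonicity, $|\psi(y,\cdot)|$ attains its maximum over $I$ at an endpoint. So (H3) with $j=4$ gives
$$\sup_{t\in I}\mathbb E\,\xi_1^4(t)\le C\phi(h).\tag{2}$$

**Proof of Lemma 1.** For $0<s\le1$ put $\tau_n(s)=N^{-1}\sum\phi_i(sh)\ge0$. By (H1′) and (H6), $\tau_n(s)\to\tau(s)$ in probability. Its mean $\phi(sh)/\phi(h)\le1$ has the same limit, so $\mathbb E|\tau_n(s)-\tau(s)|\to0$ by Scheffé's lemma. The identity
$$f_j(D_i/h)\mathbb 1_{\{D_i<h\}}=f_j(1)\mathbb 1_{\{D_i<h\}}-\int_0^1f_j'(s)\mathbb 1_{\{D_i<sh\}}\,ds$$
shows that the average in the lemma equals $f_j(1)\tau_n(1)-\int_0^1f_j'(s)\tau_n(s)\,ds$. Since $f_j'$ is integrable and $\mathbb E|\tau_n(s)-\tau(s)|\le2$, this tends to $\beta_j$ in $L^1$ by dominated convergence. ∎

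**Proof of Lemma 2.** Let $t=\theta+u\delta$. By (H2) and (H2′), $\Psi(x,t)+\Phi(s,t)=\Gamma u\delta+\gamma s+o(\delta)$ uniformly in $0\le s<h$. Thus (H3′) gives
$$\mathbb E_{i-1}\xi_i(t)=\mathbb E_{i-1}\big[K_i\{\Gamma u\delta+\gamma D_i+o(\delta)\}\big],\qquad|\mathbb E_{i-1}\xi_i(t)|\le C\delta\,\phi_i(h),\tag{3}$$
where the $o(\delta)$ term has a deterministic bound independent of $i$. Summing and applying Lemma 1, we get
$$A(t)=\beta_1\Gamma u\delta+\beta_0\gamma h+o_P(\delta).\tag{4}$$

By (H4), the increment $\Delta=\xi_1(t)-\xi_1(\theta)$ has constant sign. Hence $\mathbb E|\Delta|=|\mathbb E\Delta|\le C\delta\phi(h)$, by (3) at $t$ and at $\theta$. Orthogonality of martingale differences, stationarity, Hölder's inequality and (2) now give
$$N\,\mathbb E\big(M(t)-M(\theta)\big)^2\le\frac{\mathbb E\Delta^2}{\phi(h)}\le\frac{(\mathbb E|\Delta|)^{2/3}(\mathbb E\Delta^4)^{1/3}}{\phi(h)}\le C\delta^{2/3}\to0.\tag{5}$$
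So $M(t)=M(\theta)+o_P(N^{-1/2})$. Adding (4) proves the lemma. ∎

**Proof of Lemma 3.** We use the martingale central limit theorem in Lyapunov's form (Hall and Heyde, 1980, Corollary 3.1): if $(\zeta_{ni})_{i\le n}$ are martingale differences for $(\mathfrak F_i)$, if $\sum\mathbb E_{i-1}\zeta_{ni}^2$ tends in probability to a constant $v>0$, and if $\sum\mathbb E\zeta_{ni}^4\to0$, then $\sum\zeta_{ni}\xrightarrow{\mathcal D}\mathcal N(0,v)$.

Take $\zeta_{ni}=N^{-1/2}(\xi_i(\theta)-\mathbb E_{i-1}\xi_i(\theta))$, whose sum is $\sqrt NM(\theta)$. By (2), $\sum\mathbb E\zeta_{ni}^4\le C/N\to0$. By (H3) with $j=2$,
$$\sum\mathbb E_{i-1}\zeta_{ni}^2=\frac1N\sum\mathbb E_{i-1}\big[K_i^2\lambda_2(X_i,\theta)\big]-\frac1N\sum\big(\mathbb E_{i-1}\xi_i(\theta)\big)^2.\tag{6}$$
The first term tends to $\beta_2\lambda$ in probability, by Lemma 1 and the continuity of $\lambda_2(\cdot,\theta)$ at $x$. By (3) and $\phi_i\le1$, the second is at most $C\delta^2\tau_n(1)=o_P(1)$. ∎
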